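# A Random-Walk Method for Decentralized Bilevel Optimization with Lower-Level Consensus Only

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share only the lower-level model of a bilevel problem, such as private actors with a common critic, play a nonconvex game. We ask how many stochastic gradients are needed to make all of them $\epsilon$-stationary at once. Let $d$ be the dimension of the shared model, $\sigma^2$ the gradient variance, and $B=1+\sigma^2/\epsilon^2$. The problem nests nonconvex minimization, which costs $B\epsilon^{-2}$ samples, inside a fixed-point search, which costs $\epsilon^{-(d-1)}$ evaluations. We show that one need not pay the product. With bounded lower-level solutions and $n\gtrsim1/\epsilon$ agents, $\widetilde O(B(\epsilon^{-2}+\epsilon^{-(d-1)}))$ samples per agent suffice, whatever the dimension of the private models. For identical agents the same bound holds for the total number of samples, and it is optimal up to logarithms for every fixed $d$. For arbitrary agents, the single-level cost $\widetilde O(B\epsilon^{-2})$ per agent is attainable for all such $n$ if and only if $d\le3$. The method moves the shared model along a random walk, so that one run of gradient descent solves about $\epsilon^{-2}$ nonconvex problems for the price of one.

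## 1 Introduction

We study $n$ agents on a connected graph. Each owns an upper-level (UL) variable $x_i$, and all must agree on a lower-level (LL) variable $y\in\mathbb R^d$:

$$\min_{x_i}\ F_i(x)\triangleq f_i(x_i,y^*(x)),\quad\forall i\in[n],\tag{1a}$$

$$\text{s.t.}\quad y^*(x)=\arg\min_y\ \frac1n\sum_{j=1}^n g_j(x_j,y).\tag{1b}$$

Here $f_i$ is smooth and possibly nonconvex, and $g_i$ is strongly convex in $y$. This is problem (8) of Lu et al. [1], with the consensus constraint eliminated and the LL tasks stacked into one vector.

**Applications of a Shared Lower Level.** The motivating case in [1] is decentralized actor-critic learning [2]. Each agent improves its own policy while the network fits one value function, and $d$ is the number of critic parameters. The same structure arises whenever many learners interact through a fitted price or forecast.

**The Cost of Joint Stationarity.** Corollary 1 of [1] states that its algorithm SLAM-L drives each squared UL gradient to zero at the rate $O(n/\sqrt T)$. The descent step in that proof treats $y^*$ as a function of $x_i$ alone, so it omits the moves of the other agents.

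The omission matters. Take scalar variables, $n\ge2$, and

$$g_i=\tfrac12(y-x_i)^2,\qquad f_i=\log(1+e^{y-x_i}).\tag{2}$$

These functions meet the assumptions of [1], and $y^*$ is the mean of the $x_i$. At every point, the agent with the smallest $x_i$ has $|\nabla_{x_i}F_i|\ge1/4$.

Problem (1) is therefore a game, and descent arguments alone cannot solve it. Approximate stationary points do exist when the LL solutions are bounded and the agents are numerous. We ask what it then costs to find one, and when the single-level rate proposed in [1] can be recovered.

**Related Theoretical Works.** Work on decentralized bilevel optimization has mostly concerned a common UL objective [3, 4, 5], where no game arises. Standard distributed methods for aggregative games assume convexity and monotonicity [6]. Without monotonicity, one can search over the aggregate if exact best responses are available [7, 8]. Liu, Oudjane and Wan [9] obtain approximate equilibria of nonconvex aggregative games from the Shapley–Folkman lemma. Without a low-dimensional aggregate, even constrained min-max stationarity needs exponentially many queries [10].

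For fixed points in dimension $d$, the study of query complexity begun in [11] led to the bound $\Theta(\epsilon^{-(d-1)})$. Chen and Deng [12] proved it for deterministic algorithms, and Chen and Teng [13] extended the lower bound to randomized ones. For one smooth nonconvex function, the complexity is $\Theta(B\epsilon^{-2})$ [14, 15].

We know of no earlier valid gradient complexity bound for (1) in this generality. Table 1 shows what the existing techniques yield when combined.

*Table 1: Oracle calls per agent, up to logarithms. The first three rows are our own accounting of the cited techniques. "Warm" means starting from the solution at a neighboring grid point.*

| Search over $y$ | Local solver | Calls |
|---|---|---|
| Full grid [7, 8] | SGD | $B\epsilon^{-(d+2)}$ |
| Bisection [12] | SGD | $B\epsilon^{-(d+1)}$ |
| Bisection [12] | Warm SGD, fixed sweep | $B\epsilon^{-\max\{2,d\}}$ |
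| **This work** | Warm SGD, random walk | $B\epsilon^{-\max\{2,d-1\}}$ |

**Main Contributions of This Work.** We propose a *RA*ndom-walk *M*ethod for *B*i*L*evel *E*quilibria (RAMBLE). Its outer layer is classical: vector labels [16], topological bisection [12], and Shapley–Folkman rounding [17, 9].

The new part is the order in which values of $y$ are visited. A zero-mean displacement changes a smooth function only to second order in expectation. Chen, Sun and Yin [18] used this fact to control gradient noise in bilevel methods. We inject such displacements on purpose and use them to search.

► RAMBLE needs $\widetilde O(B\epsilon^{-\max\{2,d-1\}})$ calls per agent, with no monotonicity and no convexity at the UL.

► For identical agents, this is the optimal total number of calls for every fixed $d$, up to logarithms.

► For arbitrary agents, $d=3$ is the largest dimension in which the single-level cost is always attainable.

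The proofs follow the references.

## 2 Framework with Lower-Level Consensus

**Problem formulation.** By implicit differentiation,

$$\nabla_{x_i}F_i=\nabla_xf_i-\frac1n\nabla^2_{xy}g_i\Big[\frac1n\sum_j\nabla^2_{yy}g_j\Big]^{-1}\nabla_yf_i,\tag{3}$$

with all terms evaluated at $y^*(x)$. We call $x$ an *$\epsilon$-KKT point* if $\max_i\|\nabla_{x_i}F_i(x)\|\le\epsilon$. Our $\epsilon$ bounds the norm, whereas that of [1] bounds its square. A rate of $1/\sqrt T$ there corresponds to $\epsilon^{-4}$ calls here.

In one *oracle call*, agent $i$ picks any $(x_i,y)$ and receives stochastic gradients of $f_i$ and $g_i$. We count only these calls. Below, $L$ is the regularity constant of Section 3.1.

**Algorithm Design.** For a fixed value $z$ of the shared model, agent $i$ can find a nearly stationary point $x_i(z)$ of $f_i(\cdot,z)$. The *label* of $z$ is the mean of the residuals $\nabla_yg_i(x_i(z),z)$. Labels need not be continuous in $z$, but their interpolant on a grid has a zero. Near that zero, the agents can split among their responses to neighboring grid points so that the residuals nearly cancel.

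Bisection finds the zero after labeling $O(\log(1/\epsilon))$ hyperplanes, each with about $\epsilon^{-(d-1)}$ grid points. The issue is the cost of a label. One descent step lowers $f_i$ by about $\epsilon^2$. Moving $z$ to a prescribed neighbor can raise $f_i$ by about $\epsilon$, which may force $1/\epsilon$ further steps. Moving $z$ to a *random* neighbor raises $f_i$ by only $O(\epsilon^2)$ on average, which costs $O(1)$ steps.

**Implementation of RAMBLE.** Set $\eta=\epsilon/(14L^3)$ and $R=2L^2$. Let $N$ be the least power of two with $\pi R\sqrt d/N\le\eta$, and let $S=N^2$.

On $\mathcal Y=[-R,R]^d$ we use the grid with coordinates $R\cos(\pi a/N)$, $a=0,\dots,N$. Its cells have diameter at most $\eta$. A *slice* is the set of grid points with one coordinate fixed.

A *random path* $z_0,\dots,z_{S-1}$ in a slice is drawn as follows. Choose $a_0$ uniformly in $(\mathbb Z/2N\mathbb Z)^{d-1}$. Obtain $a_{s+1}$ from $a_s$ by adding an independent fair sign to each coordinate. The free coordinates of $z_s$ are $R\cos(\pi a_s/N)$. The cosine keeps the path in $\mathcal Y$ while creating only a second-order drift.

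---
**Algorithm 1** One run of agent $i$ along a path

---
1. Set $x=0$.
2. For $s=0,\dots,S-1$:
   - Estimate $\nabla_xf_i(x,z_s)$ to accuracy $\eta$, obtaining $\hat u$. If $\|\hat u\|>2\eta$, set $x\leftarrow x-\hat u/(2L)$ and repeat this line.
   - Record $x_{i,s}=x$ and an $\eta$-accurate estimate $r_{i,s}$ of $\nabla_yg_i(x,z_s)$.

---

To *label a slice*, draw $P$ random paths in it. For each path, draw a committee of $m$ agents uniformly with replacement, or use all agents if $m\ge n$. Each distinct member runs Algorithm 1 once. When an unlabeled grid point is first visited, it receives the committee average of the $r_{i,s}$ as its permanent label. The values of $P$ and $m$ are given in Section B.3.

Let $\ell$ be the piecewise affine interpolant of the labels on the Kuhn triangulation of the grid. On any face of a cell, $\ell$ depends only on the labels of that face.

---
**Algorithm 2** RAMBLE

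---
1. Label the $2d$ boundary slices, and take $\mathcal Y$ as the current box.
2. While the box has more than one cell:
   - Cut it at the middle grid index of a side with more than one cell, and label that slice.
   - If $\ell$ vanishes on the cut, go to step 3. Otherwise keep a half on which $\ell$ has nonzero Brouwer degree.
3. Take a zero $\hat y$ of $\ell$ on that cut or in the last cell. It lies in a simplex with at most $d+1$ vertices $z^j$, all labeled.
4. Each agent performs the runs that labeled these vertices, if it has not done so already. This gives records $(x_i^j,r_i^j)$.
5. Choose one record per agent by Lemma 3, and return the resulting $x$ and $\hat y$.

---

The network aggregates information in $O(\log(1/\epsilon))$ phases, for instance over a spanning tree. The private models are never transmitted.

**A Special Case (identical agents).** If all agents have the same functions and oracle, each run is performed once and everyone adopts its records. The final candidates $x^j$ are then broadcast. The agents may still end at different points.

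## 3 Theoretical Convergence Results

### 3.1 Assumptions

For some $L\ge1$ and every $i$, we assume the following.

A1. (UL smoothness) $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla_yf_i\|\le L$.

A2. (LL regularity) $\nabla g_i$ and $\nabla^2g_i$ are $L$-Lipschitz, and $g_i(x_i,\cdot)$ is $(1/L)$-strongly convex.

A3. (Initial gap) $f_i(0,0)-\inf f_i\le L$.

A4. (Bounded LL solutions) $\|\nabla_yg_i(x_i,0)\|\le L$ for all $x_i$.

A5. (Oracle) Each call uses fresh noise and returns unbiased gradients with variance at most $\sigma^2$.

Only A4 has no counterpart in [1]. It holds for a regularized least-squares critic with bounded rewards and features. Example (2) shows that it cannot simply be dropped.

Hidden constants depend only on $d$ and $L$, and never on the dimension of $x_i$. The notation $\widetilde O$ also hides powers of $\log(n/(\epsilon\delta))$, where $\delta$ is the failure probability.

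### 3.2 Convergence Rates of RAMBLE and Lower Bounds

**Theorem 1.** *(Complexity of RAMBLE) Suppose that A1–A5 hold and $\epsilon,\delta\in(0,1/2)$. There is $C_0=C_0(d,L)\ge L^3$ such that, if $n\ge C_0/\epsilon$, then with probability at least $1-\delta$ RAMBLE returns an $\epsilon$-KKT point $x$ with $\|\hat y-y^*(x)\|\le\epsilon$. The number of calls made by each agent is*

$$\widetilde O\left(B\epsilon^{-2}+\frac{B\epsilon^{-(d-1)}}{1+n\epsilon^2}\right).\tag{4}$$

*For identical agents, the total number of calls is $\widetilde O\big(B(\epsilon^{-2}+\epsilon^{-(d-1)})\big)$.*

*Remark 1.* A condition of the form $n\gtrsim1/\epsilon$ is needed for a solution to exist. Section C.4 gives a short example.

The lower bounds cover all randomized algorithms that return an $\epsilon$-KKT point with probability at least $3/4$ on every instance of the stated class. They allow free communication and exact derivatives of $g_i$ of all orders. We fix $d$, take $L\ge L_0(d)$ and $\epsilon\le\epsilon_0(d,L)$, and let $n\ge C_0/\epsilon$.

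**Theorem 2.** *(Optimality for identical agents) On instances with identical agents satisfying A1–A5, every algorithm needs $\Omega\big(B(\epsilon^{-2}+\epsilon^{-(d-1)})\big)$ calls in total in the worst case.*

*Remark 2.* Theorems 1 and 2 settle the symmetric problem. Its complexity is $\widetilde\Theta(\epsilon^{-\max\{2,d-1\}})$ with exact gradients, and $\widetilde\Theta(\epsilon^{-\max\{4,d+1\}})$ with constant noise.

**Theorem 3.** *(Lower bound for arbitrary agents) Suppose an algorithm solves all instances satisfying A1–A5 with at most $T$ calls per agent. Then*

$$T=\Omega\left(B\epsilon^{-2}+\frac Bn\Big(\epsilon^{-(d-1)}+\epsilon^{-(d+3)/2}\Big)\right).\tag{5}$$

**Corollary 1.** *(Dimension threshold) If $d\le3$, the optimal number of calls per agent is $\widetilde\Theta(B\epsilon^{-2})$ for every $n\ge C_0/\epsilon$. If $d\ge4$, it is $\Omega(B\epsilon^{-5/2})$ at $n=\lceil C_0/\epsilon\rceil$, and it returns to $\widetilde\Theta(B\epsilon^{-2})$ once $n\ge\epsilon^{-(d-1)}$.*

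The corollary follows by substitution in (4) and (5).

*Remark 3.* The threshold has a geometric reading. Within the budget of one descent run, the walk takes about $\epsilon^{-2}$ steps, which nearly suffices to cover a two-dimensional grid. A two-dimensional set can separate the LL space only when $d\le3$.

## 4 Concluding Remark

Consensus at the lower level alone turns decentralized bilevel optimization into a game. With random-walk warm starts, the nonconvexity of the agents contributes only additively to the cost of solving it. The bounds are tight up to logarithms for identical agents in every fixed dimension, and for arbitrary agents when $d\le3$ or $n\ge\epsilon^{-(d-1)}$.

For arbitrary agents with $d\ge4$ and smaller $n$, a polynomial gap remains between (4) and (5). The constants also grow at least exponentially with $d$, so the method is suited to low-dimensional shared models.

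# Supplementary Material

## A Preliminaries

By (3), A1 and A2,

$$\|\nabla_{x_i}F_i(x)-\nabla_xf_i(x_i,y^*(x))\|\le L^3/n.\tag{6}$$

We use the standard properties of the Brouwer degree. It depends only on boundary values, is invariant under homotopies with no boundary zero, and is additive. A nonzero degree implies a zero. We also use three published results.

**Fact 1** [19]. A geometric median of batch means estimates the mean of a random vector of variance at most $\sigma^2$ to accuracy $\eta$, with probability $1-\beta$, from $O((1+\sigma^2/\eta^2)\log(2/\beta))$ samples in any dimension.

**Fact 2** [15, Theorem 3 and its proof]. There is a universal $c>0$ with the following property. For every $\sigma\geq0$ and all small $\epsilon$, there is a random $1$-smooth function with initial gap at most $1$, and an unbiased gradient oracle of variance at most $\sigma^2$, on which any algorithm making fewer than $cB\epsilon^{-2}$ calls finds an $\epsilon$-stationary point with probability at most $1/2$.

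**Fact 3** [13]. Call $\phi:\{-N,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ a *discrete Brouwer function* if:

- $c+\phi(c)$ lies in the grid for every $c$;
- $\|\phi(c)-\phi(c')\|_\infty\le1$ whenever $\|c-c'\|_\infty\le1$.

For fixed $d\ge2$, a randomized algorithm that finds a zero of every such function needs $\Omega(N^{d-1})$ expected queries in the worst case. Since a zero can be verified, the bound also holds for success probability $1/2$.

## B Convergence Analysis

Lemma 1 bounds the cost of a run, and Lemma 2 bounds the number of runs. Lemma 3 rounds a mixture to a single profile. Throughout, put $W=L+LR\sqrt d+1$. By A2 and A4, every accurate record satisfies $\|r_{i,s}\|\le W$. By the choice of $N$, we have $S\eta^2\le4\pi^2R^2d=O(1)$.

### B.1 Cost of One Run

**Lemma 1.** *For $\beta\in(0,1/2)$, Algorithm 1 on a random path can be implemented with $B\epsilon^{-2}\,\mathrm{polylog}(1/(\epsilon\beta))$ calls so that, with probability at least $1-\beta$, for all $s<S$,*

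$$\|\nabla_xf_i(x_{i,s},z_s)\|\le3\eta,\qquad\|r_{i,s}-\nabla_yg_i(x_{i,s},z_s)\|\le\eta.\tag{7}$$

*Proof.* Drop the index $i$. Let

$$E=L+LR\sqrt d+LS\eta^2+2L\eta\sqrt{2S\ln(2/\beta)},\qquad K=\lceil2LE/\eta^2\rceil.$$

Freeze $x$ if the run ever completes $K+1$ descent steps. The run then uses at most $K+1+2S$ estimates. By Fact 1, all of them are $\eta$-accurate with probability at least $1-\beta/2$, within the stated number of calls.

*Decrease from descent.* For an accurate estimate with $\|\hat u\|>2\eta$, we have $\langle\nabla_xf,\hat u\rangle\ge\|\hat u\|^2/2$. By smoothness, the step lowers $f$ by at least

$$\frac{\|\hat u\|^2}{4L}-\frac{\|\hat u\|^2}{8L}\ge\frac{\eta^2}{2L}.$$

*Increase from moving $z$.* Let $\mathcal F_s$ be generated by $a_0,\dots,a_s$ and the oracle answers obtained at times up to $s$. The next signs are independent of $\mathcal F_s$. For each free coordinate,

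$$\mathbb E[z_{s+1,j}\mid\mathcal F_s]=\cos(\pi/N)\,z_{s,j}.$$

Hence $\|z_{s+1}-z_s\|\le\eta$ and

$$\big\|\mathbb E[z_{s+1}\mid\mathcal F_s]-z_s\big\|\le\frac{\pi^2R\sqrt d}{2N^2}\le\frac{\eta^2}2.$$

Define the martingale differences

$$M_s=\big\langle\nabla_yf(x_s,z_s),\ z_{s+1}-\mathbb E[z_{s+1}\mid\mathcal F_s]\big\rangle.$$

By A1, $|M_s|\le2L\eta$ and

$$f(x_s,z_{s+1})-f(x_s,z_s)\le M_s+L\eta^2.\tag{8}$$

Azuma's inequality gives $\sum_sM_s\le2L\eta\sqrt{2S\ln(2/\beta)}$ with probability at least $1-\beta/2$.

*Telescoping.* By A1 and A3, $f(0,z_0)-\inf f\le L+LR\sqrt d$. On the two events above, summing (8) shows that the descent steps lower $f$ by at most $E$ in total. There are therefore at most $K$ of them, and $x$ is never frozen. The stopping rule now gives (7). ∎

### B.2 Covering a Slice

**Lemma 2.** *Let $k=d-1$. A random path visits any given point of its slice with probability at least*

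$$p_N=\big[4^kN^{\max\{k-2,0\}}(1+2\ln N)\big]^{-1}.$$

*Proof.* The case $k=0$ is trivial. Otherwise, fix a preimage of the point in the torus, and let $V$ count the visits of $a_s$ to it. Each $a_s$ is uniform, so $\mathbb EV=S/(2N)^k$.

Let $u_t$ be the probability that the walk is back at its start after $t$ steps. The Markov property at the first visit gives

$$\mathbb EV\le\Pr(V>0)\sum_{t<S}u_t.$$

One coordinate returns at time $t$ only if a $\mathrm{Bin}(t,1/2)$ variable lies in one residue class modulo $N$. Each superlevel set of the binomial mass function is an interval $I$, and it contains at most $|I|/N+1$ members of that class. Integrating over levels bounds the return probability by $1/N$ plus the largest binomial mass. For $t<N^2$, this is at most $2/\sqrt{t+1}$.

Thus $u_t\le2^k(t+1)^{-k/2}$. The sum of the $u_t$ is at most $4N$ if $k=1$, and at most $2^k(1+2\ln N)$ if $k\ge2$. Since $N\ge2$, both cases give the claim. ∎

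### B.3 Rounding and Proof of Theorem 1

**Lemma 3** (Shapley–Folkman rounding). *Let $r_i^j\in\mathbb R^d$ have norm at most $W$, and let $\lambda$ be a probability vector. Put $\bar r=\frac1n\sum_{i,j}\lambda_jr_i^j$. One can choose indices $j(i)$ with*

$$\Big\|\frac1n\sum_ir_i^{j(i)}-\bar r\Big\|\le\frac{2dW}n.$$

*Proof.* Take a vertex of the nonempty polytope

$$\Big\{(\lambda_{ij})\ge0:\ \sum_j\lambda_{ij}=1\ \forall i,\quad\frac1n\sum_{i,j}\lambda_{ij}r_i^j=\bar r\Big\}.$$

It has at most $n+d$ nonzero entries, so at most $d$ agents use more than one index. Give each agent any index it uses. Each of those $d$ agents moves the average by at most $2W/n$. ∎

**The good event.** At most $J=2d+d\log_2N$ slices are labeled. Set

$$P=\Big\lceil p_N^{-1}\ln\frac{4J(N+1)^d}\delta\Big\rceil,\qquad m=\Big\lceil\frac{2dW^2}{\eta^2}\ln\frac{8dSJP}\delta\Big\rceil,\qquad\beta=\frac\delta{4nJP}.$$

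For the analysis, let every agent perform every run as soon as its path is drawn, and hide the records until the algorithm requests them. This leaves the law of the output unchanged, because a run depends only on its path and on fresh noise.

We condition on the past whenever a slice is chosen. Each of the following then adds at most $\delta/4$ to the failure probability.

1. Every chosen slice is fully labeled, by Lemma 2.
2. Every run satisfies (7), by Lemma 1.
3. Every label is within $\eta$ of the average of the corresponding records over all $n$ agents. A committee is independent of its path and records, so Hoeffding's inequality applies to each coordinate and time.
4. Every agent serves on $O(JP\min\{1,m/n\}+\log(n/\delta))$ committees, by a Chernoff bound.

The algorithm stops with failure if the budget in item 4 is exceeded or a step cannot be carried out. Assume from now on that all four items hold.

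**The search succeeds.** For $\|y\|\ge R$, A2 and A4 give

$$\langle\nabla_yg_i(x_i,y),y\rangle\ge\|y\|^2/L-L\|y\|\ge L\|y\|.$$

Let $y\in\partial\mathcal Y$. Then $\ell(y)$ is a convex combination of records, each within $(1+L)\eta<L$ of some $\nabla_yg_i(x_i,y)$. Hence $\langle\ell(y),y\rangle>0$, and the straight homotopy to the identity shows that $\ell$ has degree one on $\mathcal Y$.

The boundary of the current box is always labeled. If a cut contains no zero, additivity provides a half with nonzero degree. Step 3 therefore finds $\hat y=\sum_j\lambda_jz^j$ with $\sum_j\lambda_j\ell(z^j)=0$ and $\|z^j-\hat y\|\le\eta$.

**Stationarity.** By item 3, the vector $\bar r$ of Lemma 3 has norm at most $\eta$. Put $x_i=x_i^{j(i)}$. By (7) and Lemma 3,

$$\Big\|\frac1n\sum_i\nabla_yg_i(x_i,\hat y)\Big\|\le(2+L)\eta+\frac{2dW}n.$$

Strong convexity gives $\|\hat y-y^*(x)\|\le3L^2\eta+2dLW/n$. Combining this with (6) and (7),

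$$\|\nabla_{x_i}F_i(x)\|\le3\eta+L\big(\eta+\|\hat y-y^*(x)\|\big)+\frac{L^3}n\le7L^3\eta+\frac{2dL^2W+L^3}n.$$

Both errors are at most $\epsilon$ if we take $C_0=2(2dL^2W+L^3)$.

**Cost.** A run costs $\widetilde O(B\epsilon^{-2})$ calls. We have $JP=\widetilde O(\epsilon^{-\max\{d-3,0\}})$ and $m=\widetilde O(\epsilon^{-2})$. Item 4, together with at most $d+1$ final runs per agent, gives (4).

For identical agents, item 3 holds with zero error, and only $JP$ runs are performed in total. ∎

## C Lower Bounds

Fact 2 gives the term $B\epsilon^{-2}$ in both theorems. Take $g_i=\frac12\|y\|^2$ and UL losses that do not depend on $y$. For Theorem 2, give the hard function to every agent. For Theorem 3, give it to agent 1 only. This term dominates when $d=1$, so assume $d\ge2$.

In this section, $O(\cdot)$ hides constants that depend only on $d$.

### C.1 Common Ingredients

Fix three $C^\infty$ functions:

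- an odd $\theta:\mathbb R\to[-2,2]$ with $\theta(t)=t$ on $[-1,1]$, where $\theta'$ takes values in $[0,1]$ and has compact support;
- a nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$;
- $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $[-1/2,1/2]^d$ and compactly supported in $(-1,1)^d$.

We apply $\theta$ coordinatewise and write $\Theta(u)=\sum_j\int_0^{u_j}\theta$.

Let $h_i$ be $\mathbb R^d$-valued maps whose values and first three derivatives are $O(1)$. We use

$$g_i(x_i,y)=\tfrac12\|y\|^2-\langle M\theta(y/M),h_i(x_i)\rangle.\tag{9}$$

For a large constant $M$, we have $\nabla^2_{yy}g_i\succeq I/2$. Then A2 and A4 hold, and $y^*(x)=\frac1n\sum_ih_i(x_i)$.

Let $\phi$ be a discrete Brouwer function on $\{-N,\dots,N\}^d$, where $N$ is now a parameter of the construction. Extend $\phi$ to $\mathbb Z^d$ by clamping coordinates to $[-N,N]$. Put

$$\gamma=\frac1{2N},\qquad\chi_c(y)=\chi(y/\gamma-c),\qquad\mathcal C(y)=\{c\in\mathbb Z^d:\|y/\gamma-c\|_\infty<1\}.$$

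The set $\mathcal C(y)$ has at most $2^d$ elements, and $\chi_c(y)=1$ for at least one of them. For $c\notin\mathcal C(y)$, the function $\chi_c$ vanishes near $y$.

**Lemma 4.** *Suppose $\phi$ has no zero in $\mathcal C(y)$, and let $v=\sum_{c\in\mathcal C(y)}\alpha_c\phi(c)$ with all $\alpha_c\ge0$. Then*

$$\|y-\theta(y)-v\|_1\ge\sum_c\alpha_c.$$

*Proof.* The points of $\mathcal C(y)$ are pairwise within $\ell_\infty$ distance one, and clamping preserves this. So no two of their values are opposite, and $\|v\|_1=\sum_c\alpha_c$.

If $y_j-\theta(y_j)>0$, then $y_j>1$, so $c_j\ge N$ for all $c\in\mathcal C(y)$. The boundary condition on $\phi$ gives $v_j\le0$. The negative case is symmetric. Thus $y-\theta(y)$ and $-v$ never cancel in any coordinate. ∎

By (6), every $\epsilon$-KKT point satisfies

$$\|\nabla_xf_i(x_i,y^*(x))\|\le2\epsilon\quad\text{for all }i.\tag{10}$$

### C.2 Proof of Theorem 2

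Choose the largest $N$ with $\gamma>2^{d+3}\sqrt d\,\epsilon$. Let $v(y)=2^{-d-1}\sum_c\chi_c(y)\phi(c)$, so that $\|v\|_\infty\le1/2$. Each agent has a variable $(u,t)\in\mathbb R^{2d}$, and

$$f=\Theta(u-y)+\Theta(t)-\gamma^2\langle\theta(t/\gamma),v(y)\rangle,\qquad h=\theta(u)+\theta(t).$$

The last term of $f$ has gradient $O(\gamma)$ and Hessian $O(1)$, so A1–A4 hold.

The oracle multiplies the gradient of that term by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$. Taking $p=\min\{1,C\gamma^2/\sigma^2\}$ with a large constant $C$ gives A5 and $1/p=\Omega(B)$.

Let $x$ satisfy (10), and put $y=y^*(x)$. The $u$-gradient gives $\|u_i-y\|\le2\epsilon$. The derivative in $t_j$ is

$$\theta(t_j)-\gamma\theta'(t_j/\gamma)v_j(y).$$

If $|t_j|>\gamma$, its magnitude is at least $\gamma/2>2\epsilon$. Hence $\|t_i\|_\infty\le\gamma$ and $\|t_i-\gamma v(y)\|\le2\epsilon$ for each agent $i$. Averaging $h$ over the agents gives

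$$\|y-\theta(y)-\gamma v(y)\|_1\le4\sqrt d\,\epsilon<2^{-d-1}\gamma.$$

By Lemma 4, $\phi$ has a zero in $\mathcal C(y)$.

Now simulate an algorithm that makes $Q$ calls. A call with $\xi=0$ needs no query to $\phi$, and a call with $\xi=1$ needs at most $2^d$. Computing $y^*(x)$ needs none. We therefore find a zero with probability at least $3/4$, using at most $2^d(pQ+1)$ expected queries. Fact 3 gives

$$Q=\Omega(N^{d-1}/p)=\Omega(B\epsilon^{-(d-1)}).\qquad∎$$

### C.3 Proof of Theorem 3

Theorem 2 supplies the term $B\epsilon^{-(d-1)}/n$. It remains to show that $\Omega(B\epsilon^{-(d+3)/2})$ calls are needed in total.

We use a coarser grid and give each value $\phi(c)$ to one random type of agent. To learn whether it holds that value, a type must traverse a hidden chain of the kind used in [14, 15].

**Construction.** Choose the largest $N$ with $\gamma^2\ge16\sqrt d\,\epsilon$, and let $\tau=\gamma^{-2}=4N^2\le n$. Divide the agents into $\tau$ types, each with at least $n/(2\tau)$ members. Below, $i$ denotes a type.

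For a constant $A\ge1$ chosen later, let $\rho(w)=\zeta(\|w\|^2/A^2)\,w$. Here $\zeta$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Then $\rho$ is the identity on the ball of radius $A$, and $\|\rho\|\le2A$. Its first three derivatives are bounded independently of $A$ and of the dimension.

Let $\mathcal Z=\{c\in\mathbb Z^d:\|\gamma c\|_\infty\le64A^2+3\}$. We make two independent random choices.

- Each $c\in\mathcal Z$ receives an independent uniform *holder* $\iota(c)\in[\tau]$.
- Each pair $(i,c)$ receives indices $s_0,\dots,s_\tau\in[q]$. All indices of all pairs are drawn uniformly without replacement. The dimension $q$ is chosen later.

An agent's variable is $(u,t,w)\in\mathbb R^d\times\mathbb R^q\times\mathbb R^q$. For a pair $(i,c)$, write

$$o_{ic}=\rho(t)_{s_0},\qquad z_0=1,\qquad z_j=\sqrt\tau\,\rho(w/\gamma)_{s_j}\quad(1\le j\le\tau),$$

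and define

$$\Lambda_{ic}=\frac1\tau\sum_{j=1}^\tau\Psi(z_{j-1})\big(\theta(z_j)+2\big)+\Psi\Big(\frac1\tau\sum_{j=1}^\tau\Psi(z_j)\Big)\big(\theta(o_{ic})+2\big).\tag{11}$$

The losses are given by (9) and

$$f_i=\Theta(u-y)+\frac12\|w\|^2+\frac{\gamma^2}2\|t\|^2-\gamma^2\sum_{c\in\mathcal Z}\chi_c(y)\Lambda_{ic},$$

$$h_i=\theta(u)+\sum_{c:\,\iota(c)=i}\Psi(o_{ic})\phi(c).$$

**Regularity.** At most $64A^2$ coordinates of $\rho(t)$ reach $1/4$. Hence $h_i$ and its first three derivatives are $O(1)$. Also $\|h_i\|_\infty\le64A^2+2$, so $\mathcal C(y^*(x))\subset\mathcal Z$.

Each derivative $\partial\Lambda_{ic}/\partial z_j$ is $O(1/\tau)$, and so is its derivative in $o_{ic}$. The Hessian in $z$ is a tridiagonal matrix plus a rank-one matrix, both of norm $O(1/\tau)$.

It follows that $\sum_c\chi_c\Lambda_{ic}$, as a function of $(t,w/\gamma,y/\gamma)$, has value, gradient and Hessian bounded by a constant $C_1(d)$ that does not depend on $A$. Set $A=C_1+2$. The prefactor $\gamma^2$ then gives A1 and A3.

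**Stationary points reveal a zero.** Let (10) hold, put $y=y^*(x)$, and note that $2\epsilon\le\gamma^2/8$. The gradients in $w$ and $t$ force $\|w/\gamma\|\le C_1+1$ and $\|t\|\le C_1+1$. So $\rho$ is the identity near both points, and $z_j=w_{s_j}/\gamma^2$.

The derivative of $f_i$ in $w_{s_j}$ equals $\gamma^2(z_j-\chi_c(y)\tau\,\partial\Lambda_{ic}/\partial z_j)$. Every term of (11) is nondecreasing in $z_j$. Therefore

$$z_j\ge\chi_c(y)\Psi(z_{j-1})\theta'(z_j)-\tfrac18.$$

Similarly, the derivative in $t_{s_0}$ gives

$$\Big|o_{ic}-\chi_c(y)\Psi\Big(\frac1\tau\sum_j\Psi(z_j)\Big)\theta'(o_{ic})\Big|\le\tfrac18.$$

Suppose $\chi_c(y)=1$ and $z_{j-1}\ge1/2$. Since $z_j\ge-1/8$, either $z_j>1$ or $\theta'(z_j)=1$. In both cases $z_j\ge7/8$. By induction this holds for all $j$, and the same argument gives $o_{ic}\ge7/8$. If instead $\chi_c(y)=0$, then $|o_{ic}|\le1/8$.

Thus $\Psi(o_{ic})$ equals $1$ when $\chi_c(y)=1$, and $0$ when $\chi_c(y)=0$. Averaging $h_i$ over the agents and using $\|u-y\|\le2\epsilon$ gives

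$$\Big\|y-\theta(y)-\sum_{c\in\mathcal C(y)}\alpha_c\phi(c)\Big\|_1\le2\sqrt d\,\epsilon<\frac{\gamma^2}2.$$

Here all $\alpha_c\ge0$, and some $\alpha_c\ge1/(2\tau)=\gamma^2/2$. By Lemma 4, $\phi$ has a zero in $\mathcal C(y)$.

**The oracle.** At a query to type $i$, draw $\xi\sim\mathrm{Bernoulli}(p)$. For each $c\in\mathcal C(y)\cap\mathcal Z$, let $j^*$ be the largest index with $z_{j^*}>1/4$. If $j^*<\tau$, multiply the full gradient of the summand

$$\gamma^2\tau^{-1}\chi_c(y)\Psi(z_{j^*})\big(\theta(z_{j^*+1})+2\big)$$

by $\xi/p$. All other terms are returned exactly.

The modified gradients have total norm $O(\gamma^2)$ before scaling. So $p=\min\{1,C\gamma^4/\sigma^2\}$ gives A5 and $1/p=\Omega(B)$.

**Simulation.** Fix an algorithm that makes $Q$ calls in total. A simulator discloses the indices $s_1,s_2,\dots$ of each pair in order, starting with none. On a call to type $i$ with $\xi=1$, it discloses the next index of each pair $(i,c)$ with $c\in\mathcal C(y)\cap\mathcal Z$, if one remains.

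When a pair reaches $\tau/4$ disclosed indices, it is *opened*. The simulator then discloses $s_0$ and whether $\iota(c)=i$. If $\iota(c)=i$, it also queries $\phi(c)$.

Call a query *lucky* if, just before it, some undisclosed index has $z_j>1/4$ or $o_{ic}>1/4$. A query that is not lucky can be answered from the disclosed data, for three reasons.

- Chain terms with $j\ge j^*+2$ vanish together with their gradients.
- The term $j=j^*+1$ is erased if $\xi=0$, and its index has been disclosed if $\xi=1$.
- For an unopened pair, the last term of (11) and the corresponding term of $h_i$ vanish with all derivatives.

The simulator always answers as if the query were not lucky. It evaluates $y^*$ at the output in the same way, which counts as $n$ more queries with no disclosures.

In this simulation, each undisclosed index is conditionally uniform among the indices not yet disclosed. A query puts at most $64A^2\tau$ coordinates above either threshold. A union bound over indices and queries shows that the probability of any lucky query tends to zero as $q\to\infty$.

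Choose $q$ so that this probability is at most $1/4$. The simulation agrees with the real interaction until the first lucky query. After $2^d$ final queries to $\phi$, it therefore finds a zero with probability at least $1/2$.

**Counting queries.** Let $U$ be the number of opened pairs. Each needs $\tau/4$ disclosures, so

$$\mathbb EU\le2^{d+2}pQ/\tau.$$

If fewer than $\tau/2$ pairs with a given $c$ have been opened, the next one is the holder with conditional probability at most $2/\tau$. At most $2U/\tau$ points $c$ ever have $\tau/2$ or more opened pairs. The expected number of queries to $\phi$ is thus at most

$$\frac{4\,\mathbb EU}\tau+2^d\le\frac{2^{d+4}pQ}{\tau^2}+2^d.$$

Since $\tau\asymp\epsilon^{-1}$ and $N\asymp\epsilon^{-1/2}$, Fact 3 gives

$$Q=\Omega(\tau^2N^{d-1}/p)=\Omega(B\epsilon^{-(d+3)/2}).$$

Taking $Q=nT$ completes the proof. ∎

### C.4 The Example of Remark 1

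Let $d=1$ and let $n$ be large. Take a smooth $2\pi$-periodic function $b\ge0$ with mean one, supported where $\cos s\ge1/2$. Use (9) with

$$h_1=\cos x_1,\qquad f_1=\int_0^{x_1}\big[-1+(1-\Psi(y))b(s)+\Psi(y)b(s-\pi)\big]\,ds.$$

For $i\ge2$, let $h_i=\frac n{n-1}\theta(x_i)$ and $f_i=\Theta(x_i-y)$. Since $f_1$ is periodic in $x_1$, A1–A4 hold.

Consider an $\epsilon$-KKT point with $\epsilon<1/4$, and put $y=y^*(x)$. For $i\ge2$,

$$\nabla_{x_i}F_i=\theta(x_i-y)\Big(1-\frac{\theta'(x_i)}{n-1}\Big),$$

so $|x_i-y|\le2\epsilon$. Hence $|y-\theta(y)-\cos(x_1)/n|\le2\epsilon$.

By (6), $\partial_xf_1\ne-1$. So either $\cos x_1\ge1/2$ and $y<1/2$, or $\cos x_1\le-1/2$ and $y>1/4$. In both cases $|y-\theta(y)-\cos(x_1)/n|\ge1/(2n)$. Therefore $\epsilon\ge1/(4n)$. ∎
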